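# Limits on the Estimation of the Information-Geometric Partial Information Decomposition for Multivariate Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kay (2024) extended the information-geometric partial information decomposition $I_{ig}$ to Gaussian systems with two vector sources and a vector target, and found in simulations that it can overestimate shared and synergistic information. We determine how far estimation error can be reduced in the worst case. Let $n_1,n_2,n_3$ be the dimensions of the sources and the target, and put $n=\max\{n_1,n_2\}$ and $k=\min\{n_1,n_2,n_3,n-1\}$. For every sample size $N$, every estimator of any component has worst-case mean absolute error at least $k/4$ bits, the worst case being over all positive definite covariance matrices. For fixed dimensions, this bound is attained up to $O(N^{-1/2})$, and the worst-case bias of the plug-in estimator is twice as large. Thus $I_{ig}$ can be estimated uniformly consistently if and only if both sources are scalar. The obstruction comes from nearly collinear sources. If their squared canonical correlations are at most $1-\gamma$ for a known $\gamma\in(0,1/2]$, and if $n\ge2$ and $N\ge12(n_1+n_2+n_3)$, then the minimax error for the shared information is of order $\min\{1,(N\gamma)^{-1/2}+\sqrt n/(N\gamma)\}$, with constants that depend only on $n_3$.

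**Keywords:** partial information decomposition; synergy; redundancy; information geometry; minimax estimation

## 1. Introduction

The partial information decomposition (PID) of Williams and Beer [1] splits the information that two sources carry about a target into two unique parts, a shared part and a synergistic part. Many definitions of these parts are now available, and they are reviewed in [2].

For Gaussian systems, explicit formulae are known for the minimum mutual information PID $I_{mmi}$ [3], the dependency PID $I_{dep}$ [4] and the PID of Bertschinger et al. [5,6]. In applications, such formulae are evaluated at a sample covariance matrix, and the results are biased. Corrections have been proposed by Venkatesh et al. [7] and Lorenz et al. [8].

Our subject is the information-geometric PID $I_{ig}$, which was defined by Niu and Quinn [9] for scalar variables and derived by Kay [10] for Gaussian vectors. Kay's simulations suggested that the method is fairly robust, although in several scenarios it gave too much shared and synergistic information and too little unique information. They also showed that the optimal value of the geodesic parameter $t$ sometimes falls outside $[0,1]$. We know of no lower bound on the error with which $I_{ig}$ can be estimated.

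Three results are obtained here.

(a) We construct pairs of systems that a sample of any given size cannot distinguish, but whose $I_{ig}$ components differ by almost $k/2$ bits, with $k$ as in the abstract.

(b) We show that no worse example exists. Over all systems of fixed dimensions, the minimax error is $k/4+O(N^{-1/2})$ bits, and the worst-case plug-in bias is $k/2+O(N^{-1/2})$ bits.

(c) For a target of fixed dimension, and under the conditions given in the abstract, we find the minimax rate for the shared information as a function of the sample size, the source dimensions and the collinearity of the sources. The plug-in estimator does not attain this rate.

The floor in (b) is absent for the other three PIDs mentioned above, and it disappears when $t$ is confined to $[0,1]$.

The phenomenon resembles the impossibility results for ratios with weakly determined denominators [11,12]. The statistical tools are borrowed: Le Cam's method [13], the mixture of alternatives used for detection in regression [14,15], and sample splitting for quadratic functionals [16]. The additional work concerns the optimisation over $t$, which must be controlled without any assumption on the conditioning of the covariance matrix.

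## 2. Methods

### 2.1. Notation

The sources $\mathbf X_1,\mathbf X_2$ and the target $\mathbf X_3$ have dimensions $n_1,n_2,n_3$. The stacked vector $\mathbf Z$ has dimension $m=n_1+n_2+n_3$ and is Gaussian, with mean zero and positive definite covariance matrix $\Sigma$. We put
$$n=\max\{n_1,n_2\},\qquad k_0=\min\{n_1,n_2,n_3\},\qquad k=\min\{k_0,n-1\}.$$
Information is measured in bits, with $\log=\log_2$. Kullback–Leibler (KL) divergences between sampling distributions are in nats. We write $|A|$ for a determinant and $\preceq$ for the positive semidefinite order. The constants $c,C>0$ may change from line to line.

Let $H$ be the space of linear functions of $\mathbf Z$, with covariance as its inner product. Let $H_i$ be the span of the entries of $\mathbf X_i$, and let $\Pi_i$ be the orthogonal projection onto $H_i$. For $y\in H_3$ we define
$$e_1=y-\Pi_1y,\qquad e_2=y-\Pi_2y,\qquad \Delta=e_1-e_2 .$$
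Quadratic forms on $H_3$ are identified with $n_3\times n_3$ matrices by writing $y=\mathbf a^T\mathbf X_3$.

Let $\rho=\|\Pi_1\Pi_2\|$ be the largest canonical correlation between the sources, and let $s=\|\Pi_1-\Pi_2\|\in(0,1]$. If $n_1\ne n_2$, then $s=1$. If $n_1=n_2$, then $s$ is the sine of the largest principal angle between $H_1$ and $H_2$, so that
$$s=\max_{0\neq u\in H_1}\frac{\|u-\Pi_2u\|}{\|u\|},\tag{1}$$
and the same holds with the sources exchanged.

### 2.2. The $I_{ig}$ PID

For real $t$, define the quadratic form
$$M_t[y]=\|y\|^2-\|(1-t)\Pi_1y+t\Pi_2y\|^2=(1-t)\|e_1\|^2+t\|e_2\|^2+t(1-t)\|\Delta\|^2.\tag{2}$$
Then $M_0=\mathrm{Cov}(\mathbf X_3|\mathbf X_1)$, $M_1=\mathrm{Cov}(\mathbf X_3|\mathbf X_2)$ and $M_t\preceq\Sigma_{33}$. The map $t\mapsto M_t$ is concave in the order $\preceq$.

Throughout, $J$ denotes an interval that contains $[0,1]$. We put
$$h_J(M)=\sup\{\tfrac12\log|M_t|:t\in J,\ M_t\succ0\},\qquad S_J(\Sigma)=\tfrac12\log|\Sigma_{33}|-h_J(M).$$

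When each of the three vectors is standardised, $|M_t|$ is the determinant $d(t)$ of [10]. By Lemmas 3 and 4 and Proposition 1 of that article, the shared information in $I_{ig}$ is
$$\mathrm{Shd}=S(\Sigma):=S_{\mathbb R}(\Sigma)\ge 0.$$
(The parameter in (2) is one minus the parameter of the geodesic in [10]. This affects neither the optimal value nor the interval $[0,1]$.) The remaining components are
$$\mathrm{Unq}i=I[\mathbf X_i;\mathbf X_3]-\mathrm{Shd},\qquad \mathrm{Syn}=I[\mathbf X_1,\mathbf X_2;\mathbf X_3]-\mathrm{Unq1}-\mathrm{Unq2}-\mathrm{Shd}.\tag{3}$$
We call the three mutual informations in (3) the *Shannon terms*.

Exchanging the sources replaces $t$ by $1-t$. We may therefore assume that $n_1\ge n_2$, and statements for $t>1$ follow from those for $t<0$.

### 2.3. Estimation Error

We observe $N$ independent copies of $\mathbf Z$ and write $\hat\Sigma=N^{-1}\sum_j\mathbf Z_j\mathbf Z_j^T$. The *plug-in* estimator of a component $A(\Sigma)$ is $A(\hat\Sigma)$. The minimax error over a class $\mathcal C$ of covariance matrices is
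$$\mathcal R_N(A,\mathcal C)=\inf_{\hat A}\ \sup_{\Sigma\in\mathcal C}\ \mathbb E|\hat A-A(\Sigma)|,$$
where the infimum is over all estimators. We write $\mathcal C_0$ for the class of all positive definite matrices, and $\mathcal C_\gamma$ for the subclass with $\rho^2\le1-\gamma$.

Suppose that $A$ takes the constant values $A_0$ and $A_1$ on the supports of two priors on $\mathcal C$. Let TV be the total variation distance between the two resulting distributions of the sample. Since $|\hat A-A_0|+|\hat A-A_1|\ge|A_1-A_0|$, we have Le Cam's bound
$$\mathcal R_N(A,\mathcal C)\ge\tfrac12|A_1-A_0|(1-\mathrm{TV}).\tag{4}$$
We also use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$; see [13] (Ch. 2).

## 3. Results

### 3.1. Values of the Parameter $t$ outside $[0,1]$

For $t=-\tau$, substituting $e_2=e_1-\Delta$ in (2) gives
$$M_t[y]=2\|e_1\|^2-\|e_1-\tau\Delta\|^2-2\tau\|\Delta\|^2.\tag{5}$$
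This identity limits the effect of extending the range of $t$, as the following lemma shows. It is proved in Appendix B.

**Lemma 1.** *For every $J$, we have $0\le S_J-S\le k_0/2$. In addition:*

*(i) if $J\supseteq[-1/s,\,1+1/s]$, then $S_J-S\le k/2$;*

*(ii) if $\gamma>0$, $\Sigma\in\mathcal C_\gamma$ and $J\supseteq[1-\gamma^{-1/2},\,\gamma^{-1/2}]$, then $S_J=S$.*

### 3.2. Perturbation of the Optimisation Problem

The matrix $M_t$ may be singular or indefinite, so errors cannot be measured relative to it. We measure them relative to
$$G_t=\begin{cases}4M_0-M_t,&t<0,\\ M_t,&0\le t\le1,\\ 4M_1-M_t,&t>1.\end{cases}$$
For $t=-\tau<0$, (5) gives $G_t[y]=2\|e_1\|^2+\|e_1-\tau\Delta\|^2+2\tau\|\Delta\|^2$. Hence
$$\max\{\|e_1\|,\ \|e_1-\tau\Delta\|,\ \sqrt\tau\|\Delta\|,\ \tfrac12\tau\|\Delta\|\}\le\sqrt{G_t[y]}.\tag{6}$$
The next two lemmas are proved in Appendices C and D.

**Lemma 2.** *Let $0\le\eta\le1/6$, and let $M'_t$ be symmetric matrices such that $-\eta G_t\preceq M_t'-M_t\preceq\eta G_t$ for all $t\in J$. Then $|h_J(M')-h_J(M)|\le3n_3\eta$.*

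**Lemma 3.** *There are absolute constants $c,C$ with the following property. Suppose that $(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$, that $J\subseteq[-L/s,\,1+L/s]$ with $s=s(\Sigma)$ and $L\ge0$, and that $(1+L)\delta\le c$. Then*
$$|S_J(\Sigma')-S_J(\Sigma)|\le Cn_3(1+L)\delta .$$

### 3.3. A Family of Nearly Collinear Systems

Suppose that $n_1\ge n_2$ and $1\le j\le k$. Take independent standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\nu,\boldsymbol\varepsilon$ of dimension $j$, and $\mathbf W,\mathbf W',\mathbf W''$ of dimensions $n_1-j$, $n_2-j$, $n_3-j$. The vector $\mathbf W$ has at least one entry. For $\theta,\psi\in(0,\pi/2)$, $b>0$ and $\mathbf w\in\mathbb R^{n_1-j}$, define
$$\begin{aligned}\mathbf X_1&=(\boldsymbol\xi,\ \mathbf W),\\ \mathbf X_2&=(\boldsymbol\xi\cos\theta+\boldsymbol\nu\sin\theta,\ \mathbf W'),\\ \mathbf X_3&=(\boldsymbol\xi\cos\psi+\boldsymbol\nu\sin\psi+b\boldsymbol\varepsilon+(\mathbf w^T\mathbf W)\mathbf f,\ \mathbf W''),\end{aligned}\tag{7}$$
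where $\mathbf f=(1,0,\dots,0)^T$. The covariance matrix is positive definite, and $\rho=\cos\theta$. We put
$$v=\|\mathbf w\|^2,\qquad \sigma^2=\sin^2\psi+b^2,\qquad \kappa=\cos\psi\,\sin(\psi-\theta).$$

**Lemma 4.** *For the system (7) and every real $\tau$, the matrix $M_{-\tau}$ is diagonal. Its first entry is*
$$\sigma^2+2\tau(\kappa\sin\theta-v)-\tau^2(\sin^2\theta+v).\tag{8}$$
*The next $j-1$ entries are given by (8) with $v=0$, and the rest equal $1$. The KL divergence between samples of size $N$ from two systems that differ only in having coefficients $\mathbf w$ and $\mathbf w'$ is $N\|\mathbf w-\mathbf w'\|^2/(2b^2)$.*

The value of (8) is sensitive to the ratio $v/\sin^2\theta$, whereas the ability to detect $\mathbf w$ does not depend on $\theta$ at all. Also, one value of $t$ must serve all coordinates of the target, so a single small coefficient affects them all. This leads to the following result, which is proved together with Lemma 4 in Appendix E.

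**Proposition 1.** *Suppose that $k\ge1$. For every $N$ and every $\epsilon>0$, there are two positive definite Gaussian systems with the following properties.*

*(i) Their samples of size $N$ are within total variation distance $\epsilon$.*

*(ii) Their Shannon terms agree to within $\epsilon$.*

*(iii) Both unique informations exceed $k/2-\epsilon$ in the first system, and both are less than $\epsilon$ in the second.*

### 3.4. The Minimax Error

The gap in Proposition 1 is the largest possible. The proof of the next result is in Appendix F.

**Proposition 2.** *Let $A$ be any one of the four components of $I_{ig}$. The constants below depend only on $m$.*

*(i) For every $N\ge1$, we have $\mathcal R_N(A,\mathcal C_0)\ge k/4$.*

*(ii) For $N\ge m+2$, we have $\mathcal R_N(A,\mathcal C_0)\le k/4+CN^{-1/2}$. For $A=\mathrm{Shd}$, this bound is achieved by*
$$S_{\hat J}(\hat\Sigma)-k/4,\qquad\text{where }\hat J=[-2/\hat s,\ 1+2/\hat s]\text{ and }\hat s=s(\hat\Sigma).$$

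*(iii) For $N\ge m+2$, the worst-case mean absolute error of the plug-in estimator over $\mathcal C_0$ is $k/2+O(N^{-1/2})$. The same is true of its largest upward bias for $\mathrm{Shd}$ and $\mathrm{Syn}$, and of its largest downward bias for $\mathrm{Unq1}$ and $\mathrm{Unq2}$.*

Since $k=0$ exactly when $n_1=n_2=1$, uniformly consistent estimation is possible for scalar sources, with a target of any dimension, and in no other case.

### 3.5. Sources with Bounded Canonical Correlations

We now bound the collinearity and allow the source dimensions to be large.

**Proposition 3.** *Suppose that $n\ge2$, $0<\gamma\le1/2$ and $N\ge12m$, and put*
$$r=\frac1{\sqrt{N\gamma}}+\frac{\sqrt n}{N\gamma}.$$
*Then*
$$c\min\{1,r\}\le\mathcal R_N(\mathrm{Shd},\mathcal C_\gamma)\le C\min\{1,r\},$$
*where $c$ is an absolute constant and $C$ depends only on $n_3$.*

The upper bound is achieved by the following estimator, which uses the value of $\gamma$.

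1. Take three disjoint subsamples of size $N'=\lfloor N/3\rfloor$.
2. For $a=1,2$ and $i=1,2$, let $e_i^{(a)}\in H$ be $y$ minus its least-squares predictor from $\mathbf X_i$, fitted on subsample $a$. Put $\Delta^{(a)}=e_1^{(a)}-e_2^{(a)}$.
3. With $\langle\cdot,\cdot\rangle_3$ denoting the sample covariance on the third subsample, define
$$\tilde M_t[y]=(1-t)\langle e_1^{(1)},e_1^{(2)}\rangle_3+t\langle e_2^{(1)},e_2^{(2)}\rangle_3+t(1-t)\langle\Delta^{(1)},\Delta^{(2)}\rangle_3 .\tag{9}$$
4. With $J=[1-\gamma^{-1/2},\gamma^{-1/2}]$, put $\tilde S=\frac12\log|\hat\Sigma_{33}|-h_J(\tilde M)$. If no $\tilde M_t$ with $t\in J$ is positive definite, put $\tilde S=\infty$.
5. Report the point of $[S(\hat\Sigma)-2n_3,\ S(\hat\Sigma)+2n_3]$ that is nearest to $\tilde S$.

The use of independent fits makes (9) an unbiased estimator of $M_t[y]$. Proposition 3 is proved in Appendix G.

### 3.6. Decompositions That Can Be Estimated Uniformly

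Let $I_{ig}^\circ$ be the decomposition given by (3) when the shared information is taken to be $S_{[0,1]}$. The following result is proved in Appendix H.

**Proposition 4.** *The components of $I_{ig}^\circ$ are non-negative and lie within $k_0/2$ bits of those of $I_{ig}$. For $N\ge m+2$, the plug-in estimators of the components of $I_{ig}^\circ$, $I_{mmi}$, $I_{dep}$ and the PID of [5] have mean absolute error at most $CN^{-1/2}$ throughout $\mathcal C_0$, where $C$ depends only on $m$.*

### 3.7. Two Examples

**Example 1.** *A pair of four-dimensional systems.*

In (7), take $n_1=2$, $n_2=n_3=1$, $\psi=\pi/6$, $b=0.2$ and $\theta=10^{-4}$. Maximising (8) gives the following results, in bits.

| $w$ | optimal $t$ | Unq1 | Unq2 | Shd | Syn |
|---|---|---|---|---|---|
| $0$ | $-4329$ | 0.360 | 0.360 | 0.562 | 1.069 |
| $0.001$ | $-42$ | 0.004 | 0.005 | 0.917 | 1.424 |

The Shannon terms of the two systems differ by less than $10^{-4}$ bits. For $N=1000$, the sample size used in [10], the total variation distance is below $0.08$. By (4), every estimator of any given component has mean absolute error above $0.16$ bits on one of the two systems.

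**Example 2.** *The plug-in estimator does not attain the minimax rate.*

In (7), take $n_1=n$, $n_2=n_3=1$, $\mathbf w=\mathbf 0$ and $\sin^2\theta=\gamma$, with $\psi$ and $b$ fixed. Let $n\to\infty$, $\gamma\to0$ and $n/(N\gamma)\to\lambda\in(0,\infty)$. We show in Appendix I that, in probability,
$$S(\hat\Sigma)\longrightarrow\frac12\log(1+b^2)-\frac12\log\Big(\sigma^2+\frac{\sin^2\psi\cos^2\psi}{1+\lambda\sigma^2}\Big).\tag{10}$$
The true shared information converges to the strictly smaller value obtained by putting $\lambda=0$. The plug-in estimator is therefore inconsistent, even though $N/m\to\infty$. On the same sequence of systems, the estimator of Section 3.5 has error $O(n^{-1/2})$.

## 4. Discussion

In the worst case, the error of the sample version of $I_{ig}$ can be halved, but it cannot be reduced further, whatever the sample size or the method of bias correction. The cause is extrapolation along the geodesic. When the sources are nearly collinear, the optimal $t$ can be very far from $[0,1]$, and it then magnifies regression coefficients that are too small to detect.

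These are worst-case statements. For each fixed $\Sigma$, the plug-in estimator is consistent, by Lemmas 1(ii) and 3. The simulations in [10] used only moderately correlated sources, so they do not conflict with our results.

There are two remedies. If the collinearity is bounded, Proposition 3 shows that, for fixed $n_3$, $N\ge12m$ and small $\epsilon$, a sample size of order $1/(\gamma\epsilon^2)+\sqrt n/(\gamma\epsilon)$ is necessary and sufficient for estimating the shared information with error $\epsilon$. Alternatively, $t$ may be confined to $[0,1]$. This preserves non-negativity, but the optimum may then be an endpoint, where the Pythagorean relations that motivate $I_{ig}$ need not both hold.

We have not determined how the rate in Proposition 3 depends on $n_3$. It would be of interest to do so when the target dimension grows with the sample size.

## Appendix A. A Lemma on Sample Covariance Matrices

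Let $\delta$ be the least number such that $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$. Let $\Lambda$ be the least number such that $2^{-\Lambda}B\preceq\hat B\preceq2^\Lambda B$ for each of the four matrices
$$B=\Sigma_{33},\quad M_0,\quad M_1,\quad \mathrm{Cov}(\mathbf X_3|\mathbf X_1,\mathbf X_2),$$
where a hat denotes the plug-in version.

**Lemma A1.** *Suppose that $N\ge m+2$.*

*(i) For any $J,J'$, we have $|S_{J'}(\hat\Sigma)-S_J(\Sigma)|\le n_3(\Lambda+\frac12)$. The plug-in error of each Shannon term is at most $n_3\Lambda$.*

*(ii) For fixed $c\in(0,\frac12]$, each of $\mathbb E\delta$, $\mathbb E\Lambda$ and $\mathbb E[(1+\Lambda)1_{\delta>c}]$ is at most $CN^{-1/2}$, where $C$ depends only on $m$ and $c$.*

*(iii) If $N\ge12m$, then $\mathbb E[\Lambda1_{\Lambda>1}]$ and $\mathbb E\big|\log|\hat\Sigma_{33}|-\log|\Sigma_{33}|\big|$ are at most $CN^{-1/2}$, where $C$ depends only on $n_3$.*

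**Proof.** For $t\in[0,1]$, put $K_t=(1-t)M_0+tM_1$. Since
$$t(1-t)\|\Delta\|^2=K_t[y]-\|(1-t)e_1+te_2\|^2,$$
we have $K_t\preceq M_t\preceq2K_t$. By (5), $M_t\preceq2K_0$ for $t<0$, and similarly $M_t\preceq2K_1$ for $t>1$. Hence $h_J(M)$ exceeds $\max_{t\in[0,1]}\frac12\log|K_t|$ by an amount in $[0,n_3/2]$. Both this maximum and $\frac12\log|\Sigma_{33}|$ change by at most $n_3\Lambda/2$ when $\Sigma$ is replaced by $\hat\Sigma$. This proves the first claim in (i). The second holds because each Shannon term is a difference $\frac12\log|\Sigma_{33}|-\frac12\log|B|$.

We use standard moments of the Wishart distribution [17]. For each of the four matrices, $V=B^{-1/2}\hat BB^{-1/2}$ is $1/N$ times a standard Wishart matrix with $q$ degrees of freedom, where $N-n_1-n_2\le q\le N$. Thus $\mathbb E\,\mathrm{Tr}\,V\le n_3$ and $\mathbb E\,\mathrm{Tr}\,V^{-1}\le n_3N/(N-m-1)$. Since $(\log x)^2\le3(x+1/x)$, it follows that
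$$\mathbb E\Lambda^2\le12n_3\Big(1+\frac N{N-m-1}\Big).\tag{A1}$$

Bounding the operator norm by the Frobenius norm gives $\mathbb E\delta^2\le m(m+1)/N$, so $\Pr(\delta>c)\le C/N$. Conditional variances are minima of variances, so $\Lambda\le2\delta$ when $\delta\le\frac12$. Part (ii) now follows from (A1) and the Cauchy–Schwarz inequality.

If $N\ge12m$, then $\mathbb EV=(q/N)I$ with $11/12\le q/N\le1$, and $\mathbb E\|V-\mathbb EV\|^2\le n_3(n_3+1)/N$. Hence $\Pr(\Lambda>1)\le C/N$, and the first bound in (iii) follows from (A1). The second follows by applying the argument for (ii) to $\mathbf X_3$ alone. ∎

## Appendix B. Proof of Lemma 1

Clearly $S_J\ge S$. Let $t<0$ and $M_t\succ0$. By (5), all eigenvalues of $M_0^{-1}M_t$ lie in $(0,2]$.

Put $u=\Pi_1y$. Projection onto $H_2^\perp$ gives
$$\|(1-t)u+t\Pi_2y\|\ge(1-t)\|u-\Pi_2u\|.$$
Therefore $M_t[y]\le M_0[y]$ whenever
$$(1-t)\|u-\Pi_2u\|\ge\|u\|.\tag{A2}$$
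Suppose that (A2) holds on a subspace of codimension $q$ in $H_1$. Its inverse image under $\Pi_1$ has codimension at most $q$ in $H_3$. By the Courant–Fischer theorem, at most $q$ eigenvalues of $M_0^{-1}M_t$ exceed $1$, and so
$$|M_t|\le2^{\min\{q,n_3\}}|M_0|.$$

Inequality (A2) always holds on $H_1\cap H_2^\perp$, for which $q\le\min\{n_1,n_2\}$. Together with the symmetric statement for $t>1$, and the fact that $0,1\in J$, this gives $S_J-S\le k_0/2$.

If $n_1\ne n_2$, then $k=k_0$ and (i) is proved. If $n_1=n_2$ and $t<-1/s$, then (A2) holds on a line on which the maximum in (1) is attained. This gives $q=n_1-1$ and proves (i).

Finally, on $\mathcal C_\gamma$ we have $\|u-\Pi_2u\|\ge\sqrt\gamma\|u\|$ for all $u\in H_1$. For $t<1-\gamma^{-1/2}$ we may therefore take $q=0$, which proves (ii). ∎

## Appendix C. Proof of Lemma 2

For $t\in[0,1]$, we have $(1-\eta)M_t\preceq M'_t\preceq(1+\eta)M_t$.

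Now let $t\in J$ be negative. By concavity, $M_{at}\succeq aM_t+(1-a)M_0$ for $a\in[0,1]$, and $at\in J$. Taking $a=(1-\eta)/(1+3\eta)$ gives
$$M_t'\preceq(1-\eta)M_t+4\eta M_0\preceq(1+3\eta)M_{at}.$$
Taking $a=(1-3\eta)/(1+\eta)$ gives
$$M'_{at}\succeq(1+\eta)M_{at}-4\eta M_0\succeq(1-3\eta)M_t.$$
The case $t>1$ is symmetric. Thus each positive definite member of either family is dominated by the stated multiple of a member of the other. It follows that
$$\tfrac{n_3}2\log(1-3\eta)\le h_J(M')-h_J(M)\le\tfrac{n_3}2\log(1+3\eta).$$
Both bounds have absolute value at most $3n_3\eta$. ∎

## Appendix D. Proof of Lemma 3

Primes denote objects defined by $\Sigma'$. We may assume that $\eta:=(1+L)\delta\le\frac12$. Write $\langle x,z\rangle'=\langle x,(I+E)z\rangle$, where $E$ is self-adjoint and $\|E\|\le\delta$.

The normal equations $\Pi_i(I+E)(x-\Pi_i'x)=0$ give $\Pi_i'=(I+\Pi_iE)^{-1}\Pi_i(I+E)$. Hence
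$$e_i'=e_i-F_ie_i,\qquad\text{where }F_i=(I+\Pi_iE)^{-1}\Pi_iE=I-(I+\Pi_iE)^{-1}.$$
We have $\|F_i\|\le2\delta$. Also,
$$F_1-F_2=(I+\Pi_2E)^{-1}(\Pi_1-\Pi_2)E(I+\Pi_1E)^{-1}$$
has norm at most $4\delta s$. Since $\Delta'-\Delta=(F_2-F_1)e_1-F_2\Delta$, we obtain
$$\|e_i'-e_i\|\le2\delta\|e_i\|,\qquad\|\Delta'-\Delta\|\le4\delta s\|e_1\|+2\delta\|\Delta\|.\tag{A3}$$

Fix $y$ and $t\in J$, and put $G=G_t[y]$.

- If $t\in[0,1]$, then (2) expresses $M_t[y]$ through the squared norms of $\sqrt{1-t}\,e_1$, $\sqrt t\,e_2$ and $\sqrt{t(1-t)}\,\Delta$.
- If $t=-\tau<0$, then (5) expresses it through the squared norms of $e_1$, $e_1-\tau\Delta$ and $\sqrt\tau\,\Delta$. Here $\tau s\le L$ and $\sqrt\tau s\le1+L$.

By (A3), and by (6) in the second case, each of these vectors $x$ satisfies $\|x\|\le\sqrt G$ and $\|x'-x\|\le6\eta\sqrt G$. Consequently,
$$|\langle x',x'\rangle'-\|x\|^2|\le\delta\|x'\|^2+\big|\|x'\|^2-\|x\|^2\big|\le100\eta G.$$
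The coefficients of the squared norms have absolute values summing to at most $5$, so $|M_t'[y]-M_t[y]|\le500\eta G$. The case $t>1$ is symmetric.

Lemma 2 applies when $\eta\le1/3000$. Since $\frac12\log|\Sigma_{33}|$ changes by at most $n_3\delta$, the result follows. ∎

## Appendix E. Proofs of Lemma 4 and Proposition 1

Let $y$ be the first entry of $\mathbf X_3$. Then
$$\Pi_1y=\xi_1\cos\psi+\mathbf w^T\mathbf W,\qquad \Pi_2y=\cos(\psi-\theta)(\xi_1\cos\theta+\nu_1\sin\theta).$$
Therefore
$$e_1=\nu_1\sin\psi+b\varepsilon_1,\qquad \Delta=\sin\theta\,\{\xi_1\sin(\psi-\theta)+\nu_1\cos(\psi-\theta)\}-\mathbf w^T\mathbf W.$$
Substitution in (5), together with the identity $\sin\psi\cos(\psi-\theta)-\sin\theta=\kappa$, gives (8). The next $j-1$ entries are treated in the same way with $\mathbf w=\mathbf 0$. Different entries of the target involve independent variables, so $M_t$ is diagonal.

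The distribution of the sources does not depend on $\mathbf w$. Given the sources, $y$ has variance $b^2$, and $\mathbf w$ shifts its mean by $\mathbf w^T\mathbf W$. This gives the KL divergence and proves Lemma 4.

For Proposition 1, take $j=k$. When $\mathbf w=\mathbf 0$, the first $k$ entries of $M_t$ have the common maximum $\sigma^2+\kappa^2$. As $\theta\to0$, both $M_0$ and $M_1$ tend to a diagonal matrix whose first $k$ entries are $\sigma^2$. Hence both unique informations tend to
$$g=\frac k2\log\Big(1+\frac{\sin^2\psi\cos^2\psi}{\sin^2\psi+b^2}\Big).\tag{A4}$$
Letting $b\to0$ and then $\psi\to0$ shows that $g$ can be made arbitrarily close to $k/2$.

Now fix $\mathbf w\ne\mathbf 0$. Positivity of (8) confines $\tau$ to a bounded set that does not depend on $\theta$. On bounded sets, as $\theta\to0$, the matrix $M_{-\tau}$ converges uniformly to
$$\mathrm{diag}\big(\sigma^2-v(2\tau+\tau^2),\ \sigma^2,\dots,\sigma^2,\ 1,\dots,1\big).$$
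The determinant of this limit is largest at $\tau=-1$. Hence $\mathrm{Unq2}\to0$ and $\mathrm{Unq1}\to\frac12\log(1+v/\sigma^2)$.

The four matrices $B$ of Appendix A are diagonal. Replacing $\mathbf 0$ by $\mathbf w$ adds either $0$ or $v$ to their first entries, which are at least $b^2$. Each Shannon term therefore changes by at most $\frac12\log(1+v/b^2)$. The total variation distance is at most $\sqrt{Nv}/(2b)$. Neither bound depends on $\theta$.

The proposition follows by choosing first $\psi$ and $b$, then a sufficiently small $\mathbf w\ne\mathbf 0$, and finally a sufficiently small $\theta$. ∎

## Appendix F. Proof of Proposition 2

### F.1. The Lower Bound

There is nothing to prove if $k=0$. Otherwise, by (3), each component differs by at least $k/2-4\epsilon$ between the two systems of Proposition 1. Applying (4) and letting $\epsilon\to0$ proves (i).

### F.2. The Upper Bounds

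If $\delta\le\frac12$, then $s/2\le\hat s\le2s$. This follows from (1) when $n_1=n_2$, and is trivial otherwise. Hence
$$[-1/s,\,1+1/s]\subseteq\hat J\subseteq[-4/s,\,1+4/s].$$
When $\delta$ is below a sufficiently small absolute constant, Lemma 3 with $L=4$ and Lemma 1(i) give
$$|S_{\hat J}(\hat\Sigma)-S_{\hat J}(\Sigma)|\le Cn_3\delta,$$
$$0\le S_{\hat J}(\Sigma)-S(\Sigma)\le k/2,\qquad 0\le S_{\hat J}(\hat\Sigma)-S(\hat\Sigma)\le k/2.$$
On this event, the estimator in (ii) has error at most $k/4+Cn_3\delta$, and the plug-in estimator has error at most $k/2+Cn_3\delta$.

By Lemma A1(i,ii), the complementary event contributes $O(N^{-1/2})$ to each mean error. The same lemma shows that the Shannon terms are estimated with error $O(N^{-1/2})$. By (3), this proves (ii) and the upper bounds in (iii) for all four components.

### F.3. The Bias of the Plug-in Estimator

By (3) and Lemma A1, it remains to bound the largest bias for $\mathrm{Shd}$ from below, and we may assume that $k\ge1$. Use (7) with $j=k$ and $\mathbf w=\mathbf 0$. Fix the $N$ sampled values of the underlying standard Gaussian vectors, and let $\theta\to0$.

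The coefficients of the quadratic polynomial $\hat M_t$ converge to those of the polynomial $\hat M_t^0$ for the sources $(\boldsymbol\xi,\mathbf W)$ and $(\boldsymbol\xi,\mathbf W')$. Almost surely, the data columns of $\boldsymbol\xi,\mathbf W,\mathbf W'$ are linearly independent, and the regression of the first target entry on $\mathbf X_1$ has a non-zero coefficient on $\mathbf W$. The two fitted values of that entry therefore differ in the limit. By (2), the values of $t$ for which $\hat M_t\succ0$ stay in a bounded set, on which $\hat M_t\to\hat M^0_t$ uniformly.

In the limit, both sources contain $\boldsymbol\xi$. Every affine combination of their fitted values thus has the same projection as $y$ onto the data columns of $\boldsymbol\xi$. Hence $\hat M_t^0\preceq\widehat{\mathrm{Cov}}(\mathbf X_3|\boldsymbol\xi)$ for all $t$, and
$$\liminf_{\theta\to0}S(\hat\Sigma)\ge\hat I[\boldsymbol\xi;\mathbf X_3]\quad\text{almost surely.}$$

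Since $S\ge0$, Fatou's lemma applies. Together with the argument of Lemma A1(ii) for $(\boldsymbol\xi,\mathbf X_3)$, it gives
$$\liminf_{\theta\to0}\mathbb E\,S(\hat\Sigma)\ge I[\boldsymbol\xi;\mathbf X_3]-CN^{-1/2},$$
where $C$ does not depend on $\psi$ or $b$. By (A4), $S(\Sigma)\to I[\boldsymbol\xi;\mathbf X_3]-g$. As $g$ can be arbitrarily close to $k/2$, the proof is complete. ∎

## Appendix G. Proof of Proposition 3

### G.1. The Lower Bound

In (7), take $j=1$, $\psi=\pi/3$, $b=1$ and $\sin^2\theta=\gamma$. The system belongs to $\mathcal C_\gamma$. Since $\theta\le\pi/4$, we have $1/8\le\kappa\le1/2$. Writing $v=\gamma x$ and maximising (8) gives
$$S=\tfrac12\log(2+\gamma x)-\tfrac12\log\big(\tfrac74+\phi(x)\big),\qquad \phi(x)=\frac{(\kappa-x\sqrt\gamma)^2}{1+x}.$$
For $0\le x\le1/16$, we have $\phi(x)\le1/4$ and $\phi'(x)\le-1/289$. Hence
$$dS/dx\ge1/1200\qquad(0\le x\le1/16).\tag{A5}$$

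First, compare two vectors $\mathbf w$ with the same direction and with lengths
$$\sqrt\gamma/8\qquad\text{and}\qquad\sqrt\gamma/8+\min\{\sqrt\gamma/8,\,N^{-1/2}\}.$$
Their values of $x$ lie in $[0,1/16]$ and differ by at least $\frac14\min\{1/8,(N\gamma)^{-1/2}\}$. By Lemma 4, the KL divergence is at most $1/2$, so $\mathrm{TV}\le1/2$. Thus (4) and (A5) give the lower bound $c\min\{1,(N\gamma)^{-1/2}\}$.

Second, following [14], compare $\mathbf w=\mathbf 0$ with a random $\mathbf w$ whose $n-1$ entries are independent and equally likely to be $\pm\sqrt{v/(n-1)}$, where
$$v=\min\{\gamma/16,\ \sqrt{n-1}/(10N)\}.$$
Let $\ell_{\mathbf w}$ be the likelihood ratio of one observation with respect to $\mathbf w=\mathbf 0$. For two such vectors $\mathbf w,\mathbf w'$, put $z=\mathbf w^T\mathbf w'$. Gaussian integration gives
$$\mathbb E_{\mathbf 0}[\ell_{\mathbf w}\ell_{\mathbf w'}]=\mathbb E\exp\{(\mathbf w^T\mathbf W)(\mathbf w'^T\mathbf W)\}=\{(1-z)^2-v^2\}^{-1/2}\le e^{z+5v^2}.$$
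The last step uses $|z|\le v\le1/32$ and the inequality $-\ln(1-a)\le a+a^2$ with $a=2z+v^2$.

For independent $\mathbf w$ and $\mathbf w'$, the quantity $z$ is $v/(n-1)$ times a sum of $n-1$ independent signs. Using $\cosh a\le e^{a^2/2}$ and $n\le N$, we find that
$$1+\chi^2\le e^{5Nv^2}\,\mathbb Ee^{Nz}\le\exp\Big(5Nv^2+\frac{N^2v^2}{2(n-1)}\Big)\le\exp\Big(\frac1{20}+\frac1{200}\Big)<2.$$
Hence $\mathrm{TV}\le1/2$, and (4) and (A5) give the lower bound $c\min\{1,\sqrt n/(N\gamma)\}$. The larger of the two lower bounds is at least $c\min\{1,r\}$.

### G.2. The Error in the Estimated Quadratic Forms

From here on, $C$ depends only on $n_3$. By the standard formula for the covariance of least-squares coefficients under a Gaussian design, for each fixed $y\in H_3$ and $x\in H$,
$$\mathbb E\langle e_i^{(a)}-e_i,x\rangle^2=\frac{\|e_i\|^2\|\Pi_ix\|^2}{N'-n_i-1}.$$

Let $f$ be one of the linear maps $e_1,e_2,\Delta$ on $H_3$. Associate with it the Euclidean norm $p(y)$ given respectively by $\|e_1\|$, $\|e_2\|$ and $(\|e_1\|^2+\|e_2\|^2)^{1/2}$. Then $\|f(y)\|\le\sqrt2\,p(y)$. The errors $\zeta^{(a)}=f^{(a)}-f$ for $a=1,2$ are independent, and they satisfy
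$$\mathbb E\langle\zeta^{(a)}(y),x\rangle^2\le\frac{Cp(y)^2\|x\|^2}{N},\qquad \mathbb E\|\zeta^{(a)}(y)\|^2\le\frac{Cn\,p(y)^2}{N}.$$
For fixed $x,z\in H$, the variable $\langle x,z\rangle_3$ has mean $\langle x,z\rangle$ and variance at most $2\|x\|^2\|z\|^2/N'$. Conditioning on the first two subsamples and using $n\le N$, we obtain
$$\begin{aligned}\mathbb E\{\langle f(y),f(y')\rangle_3-\langle f(y),f(y')\rangle\}^2&\le C\|f(y)\|^2p(y')^2/N,\\ \mathbb E\langle f(y),\zeta^{(a)}(y')\rangle_3^2&\le C\|f(y)\|^2p(y')^2/N,\\ \mathbb E\langle\zeta^{(1)}(y),\zeta^{(2)}(y')\rangle_3^2&\le Cn\,p(y)^2p(y')^2/N^2.\end{aligned}$$

Suppose that a random bilinear form $\beta$ on $H_3$ satisfies $\mathbb E\beta(y,y')^2\le q(y)^2q'(y')^2$ for Euclidean seminorms $q,q'$. It vanishes almost surely on their null spaces. Expansion in orthonormal bases then shows that $|\beta(y,y')|\le\Xi\,q(y)q'(y')$ for all $y,y'$ simultaneously, where $\mathbb E\Xi^2\le n_3^2$.

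Applying this to each of the forms above gives a single random variable $\Xi$, with $\mathbb E\Xi^2\le C$, such that for all $y$ and all three choices of $f$,
$$\big|\langle f^{(1)},f^{(2)}\rangle_3-\|f\|^2\big|\le\Xi\Big(\frac{\|f\|p}{\sqrt N}+\frac{\sqrt n\,p^2}N\Big).$$
Now write $p^2=\|e_1\|^2+\|e_2\|^2$. Since $\sqrt n/N\le N^{-1/2}$, it follows that for all $t$ and $y$,
$$|\tilde M_t[y]-M_t[y]|\le2\Xi\Big\{\frac{|1-t|\|e_1\|^2+|t|\|e_2\|^2}{\sqrt N}+|t(1-t)|\Big(\frac{\|\Delta\|p}{\sqrt N}+\frac{\sqrt n\,p^2}N\Big)\Big\}.\tag{A6}$$

### G.3. The Upper Bound

Put $T=\gamma^{-1/2}$ and $G=G_t[y]$, and note that $r=T/\sqrt N+T^2\sqrt n/N$.

If $t\in[0,1]$, then $(1-t)\|e_1\|^2+t\|e_2\|^2$, $t(1-t)p^2$ and $t(1-t)\|\Delta\|p$ are all at most $G$.

If $t=-\tau<0$ and $t\in J$, then $1+\tau\le T$. By (6), we have $\tau(1+\tau)\|\Delta\|^2\le5G$. Together with $\|e_2\|^2\le2\|e_1\|^2+2\|\Delta\|^2$, this gives
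$$(1+\tau)\|e_1\|^2+\tau\|e_2\|^2\le5TG,\qquad\tau(1+\tau)p^2\le13T^2G,\qquad\tau(1+\tau)\|\Delta\|p\le9TG.$$

The case $t>1$ is symmetric. Thus (A6) is at most $30\,\Xi r\,G_t[y]$ for all $t\in J$ and all $y$.

By Lemma 1(ii), $S_J=S$ on $\mathcal C_\gamma$. We apply Lemma 2 when $30\,\Xi r\le1/6$, and use the trivial bound $4n_3$ otherwise. In both cases,
$$\min\{|\tilde S-S|,\,4n_3\}\le C\,\Xi r+\tfrac12\big|\log|\hat\Sigma_{33}|-\log|\Sigma_{33}|\big|.$$

The interval used in the last step of the estimator has length $4n_3$. By Lemma A1(i), its distance from $S$ is at most $n_3\Lambda1_{\Lambda>1}$. Projection onto an interval does not increase distances, so the error of the reported value is at most
$$\min\{|\tilde S-S|,\,4n_3\}+n_3\Lambda1_{\Lambda>1}.$$
By Lemma A1(iii), and since $N^{-1/2}\le\min\{1,r\}$, the mean of this quantity is at most $C\min\{1,r\}$. ∎

## Appendix H. Proof of Proposition 4

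We have $S\le S_{[0,1]}\le\min_iI[\mathbf X_i;\mathbf X_3]$, the second inequality coming from $t=0$ and $t=1$. The unique informations of $I_{ig}^\circ$ are therefore non-negative. Its shared and synergistic components are at least those of $I_{ig}$, which are non-negative by Proposition 2 of [10]. The bound $k_0/2$ is given by Lemma 1. The bound on the estimation error follows from Lemma 3 with $L=0$, together with Lemma A1.

For the other three PIDs, by Lemma A1(ii) it suffices to bound the plug-in error by $Cn_3\Lambda$. This is immediate for $I_{mmi}$, whose shared information is $\min_iI[\mathbf X_i;\mathbf X_3]$.

For the PID of [5], Theorem 1 of [6] states that $\mathrm{Unq1}=\frac12\sum_i\max\{\log\lambda_i,0\}$, where the $\lambda_i$ are the eigenvalues of $M_0^{-1}M_1$. Each ordered value $\log\lambda_i$ changes by at most $2\Lambda$.

For $I_{dep}$, it is shown in [4] that $\mathrm{Unq1}$ is the least of three quantities: $I[\mathbf X_1;\mathbf X_3]$, $I[\mathbf X_1;\mathbf X_3|\mathbf X_2]$, and the value of the latter when the sources are made conditionally independent given the target. The third quantity equals $\frac12\log(|M_1||K|)$, where
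$$K=M_0^{-1}+M_1^{-1}-\Sigma_{33}^{-1}.$$
Each of these three inverse matrices is at most $K$, so $\hat K-K$ lies between $\pm3(2^\Lambda-1)K$. This gives the required bound when $\Lambda\le1/5$. For larger $\Lambda$, it follows from $K\preceq M_0^{-1}+M_1^{-1}\preceq2K$, which also holds for the sample versions. ∎

## Appendix I. Proof of Equation (10)

In this appendix, all norms and projections refer to the sample inner product, and $y=X_3$. The sample covariance matrix of $(\xi,\nu,\varepsilon)$ tends in probability to the identity.

Write $\Pi_1=\Pi_\xi+\Pi_\perp$, where $\Pi_\xi$ projects onto $\xi$, and put $\zeta=\Pi_\perp y$. Given the data columns of $\xi,\nu,\varepsilon$, the range of $\Pi_\perp$ is a uniformly distributed subspace of dimension $n-1$ in the orthogonal complement of $\xi$ in $\mathbb R^N$. The fraction of the squared norm of a fixed vector that is captured by such a subspace has the $\mathrm{Beta}(\frac{n-1}2,\frac{N-n}2)$ distribution. Hence
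$$\|\zeta\|^2=\gamma(\lambda\sigma^2+o_P(1)),\qquad\|\Pi_\perp\nu\|^2=O_P(\gamma).$$

Put $\Delta_0=\Pi_2y-\Pi_\xi y$, so that $\Delta=\Delta_0-\zeta$. The coefficients of $\Delta_0$ on $\xi$ and $\nu$ are smooth functions of $\theta$ and the $3\times3$ sample covariance matrix, and they vanish when $\theta=0$. Comparison with Appendix E therefore gives
$$\Delta_0=\sqrt\gamma\,\{(\sin\psi+o_P(1))\,\xi+(\cos\psi+o_P(1))\,\nu\}.$$

Since $\zeta\perp\xi$ and $\langle\zeta,\nu\rangle=\langle\zeta,\Pi_\perp\nu\rangle=O_P(\gamma)$, we have $\langle\Delta_0,\zeta\rangle=O_P(\gamma^{3/2})$. With $u=\Pi_1y=\Pi_\xi y+\zeta$, it follows that
$$\|\Delta\|^2=\gamma(1+\lambda\sigma^2+o_P(1)),\qquad\langle u,\Delta\rangle=\sqrt\gamma\,(\sin\psi\cos\psi+o_P(1)).$$

Finally, $\hat M_t=\|y\|^2-\|u+t\Delta\|^2$, so
$$\max_t\hat M_t=\|y\|^2-\|u\|^2+\frac{\langle u,\Delta\rangle^2}{\|\Delta\|^2}.$$
Since $\|y\|^2\to1+b^2$ and $\|y\|^2-\|u\|^2\to\sigma^2$ in probability, (10) follows. ∎
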